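# Exactly Unbiased Sparse Estimation under User-Level Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under user-level local differential privacy, $n$ users with $m$ samples each can estimate an $s$-sparse regression vector in $\mathbb R^d$ with squared error about $s^2/(nm\varepsilon^2)$. Known estimators gain the factor $1/m$ by clipping and remove $d$ by variable selection. Both steps create bias, and we ask whether it is needed. For the first gain it is not: we construct an exactly unbiased estimator of a bounded mean whose variance is optimal among unbiased estimators, up to a constant, at every distribution. For the second gain there is a dichotomy. Exact unbiasedness is compatible with the rate $s^2/(nm\varepsilon^2)$ at vectors with exactly $s$ strong coefficients. If one coefficient is missing, or in high dimension is slightly too weak, the optimal unbiased rate is $d^2/(nm\varepsilon^2)$. One non-interactive protocol with one bit per user attains both rates without logarithmic factors.

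## 1. Introduction

The basic mechanisms of local differential privacy (LDP) are unbiased (Duchi et al., 2018; Asi et al., 2022). This matters when estimates are reused. Averaging over cohorts or reporting periods reduces variance, but it leaves bias in place.

Under user-level LDP (ULDP), each of $n$ users protects $m$ samples at once, which brings two gains. First, the error of mean estimation falls by a factor of about $m$ (Girgis et al., 2022; Kent et al., 2024; Zhao et al., 2024). Second, Ma, Jia and Yang (2024) showed that sparse regression escapes the polynomial dependence on $d$ that item-level LDP imposes. Their reduction takes unbiased local estimators as input. Its output, however, passes through a heavy-hitter step and a projection onto short intervals, and neither preserves expectations.

This suggests a question: *do the gains from multiple samples per user survive if the estimator must be exactly unbiased?*

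The obvious repairs fail. Pure privacy calibrates noise to the range of a statistic, so adding a separate linear estimate of the clipped tail costs variance $1/(n\varepsilon^2)$, however rare the tail is. In fact, every average of individually unbiased reports has variance $\gtrsim 1/(n\varepsilon^2)$, whatever $m$ is (Theorem 3.10).

We therefore let the curator multiply reports from different users. A leave-one-out statistic turns the effect of clipping into an exact multiplicative factor, which a polynomial in the reports removes. A second polynomial checks the selected variables and has mean exactly zero if any of them is false.

Our contributions are as follows.

- We show that clipping bias is avoidable, and find the optimal unbiased variance for a bounded mean at every distribution (Theorem 3.10).
- We give an exactly unbiased sparse regression estimator with risk $\mathcal O(s^2/(nm\varepsilon^2))$ when there are $s$ strong coefficients (Theorem 3.7). It is non-interactive and needs $n\varepsilon^2\gtrsim s\log(dm)$.
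- We prove matching lower bounds (Theorems 2.3 and 2.4). In high dimension, a constant-factor change in signal strength changes the unbiased risk by a factor of order $(d/s)^2$ (Corollary 3.8).

Section 2 contains the model, earlier work and lower bounds. Section 3 gives the algorithm. All proofs are in the appendix.

**Table 1.** Squared errors under ULDP. The last column is tight under the conditions of the corresponding theorems. Strong coefficients have size $\gtrsim\sqrt{\log d/m}$.

| Problem | Known, bias allowed | Exactly unbiased (this paper) |
|---|---|---|
| Mean on $[-1,1]$, variance $v$ | $\frac{\log n}{nm\varepsilon^2}$ (Zhao et al.) | $\frac{v+1/m}{nm\varepsilon^2}$ |
| Regression, exactly $s$ coefficients, all strong | $\frac{s^2\log^3n}{nm\varepsilon^2}$ (Ma et al.) | $\frac{s^2}{nm\varepsilon^2}$ |
| Regression, fewer than $s$, all strong | $\frac{s^2\log^3n}{nm\varepsilon^2}$ (Ma et al.) | $\frac{d^2}{nm\varepsilon^2}$ |

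## 2. Unbiased ULDP Sparse Linear Regression

### 2.1 Preliminaries

Throughout, $0<\varepsilon\le1$ and $1\le s\le d$. Each user holds $m$ samples, and all $nm$ samples are i.i.d. from $P$. In regression a sample is $(x,y)$, where
$$y=x^\top\beta+\sigma,\qquad \mathbb E[\sigma\mid x]=0,\qquad \|x\|_\infty,\ \|\Sigma^{-1}x\|_\infty,\ |\sigma|\le K .$$
The matrix $\Sigma=\mathbb E xx^\top$ is known and invertible, and $K\ge2$ is a known constant. Let
$$\Omega_{s,a}=\{\beta:\ \|\beta\|_0\le s,\ \ a\le|\beta_j|\le1\text{ whenever }\beta_j\neq0\},$$
and let $\Omega^=_{s,a}$ be its subset with $\|\beta\|_0=s$. The corresponding classes of distributions are $\mathcal H_{s,a}$ and $\mathcal H^=_{s,a}$. The letter $C$ and the symbols $\lesssim,\asymp$ refer to constants that depend at most on $K$. In a hypothesis, $C$ is taken sufficiently large.

**Definition 2.1.** Users speak once each, in order. A message may depend on its sender's data, on earlier messages and on public randomness. The protocol is *$\varepsilon$-ULDP* if, for any earlier messages and public randomness, replacing the sender's whole dataset changes the probability of any set of messages by a factor of at most $e^\varepsilon$. It is *non-interactive* if no message depends on earlier ones.

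An estimator is *unbiased on a class* if it is integrable with $\mathbb E_P\hat\beta=\beta$ for every $P$ in the class. The expectation covers the data and all randomization.

Ma et al. allow an unknown covariance and sub-Gaussian noise. Either allowance would leave no unbiased estimator at all.

**Proposition 2.2.** *Let $0<a<1$.*

*(i) No estimator, private or not, is unbiased on $\mathcal H^=_{s,a}$ simultaneously for all $\Sigma=pI$ with $p\in[1/2,1]$.*

*(ii) If $x$ is uniform on $\{\pm1\}^d$ and $\sigma\sim N(0,1)$ is independent of $x$, no $\varepsilon$-ULDP estimator is unbiased for all $\beta\in\Omega^=_{s,a}$.*

### 2.2 Related Work

The ULDP mean estimators of Girgis et al. (2022), Kent et al. (2024) and Zhao et al. (2024) locate the mean and then clip around it. For sparse regression, Ma et al. (2024) use $\log d+2$ rounds and require $n\varepsilon^2\gtrsim s^2\log n\log d$. Kent et al. treat sparse means, and Zhang et al. (2026) carry selection and clipping over to the shuffle model. We know of no earlier exactly unbiased estimator with either gain under pure ULDP.

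Kamath et al. (2023) prove a trade-off between bias, accuracy and privacy in the central model. Proposition 2.2(ii) is their argument for Gaussian means. Their corrections for clipping bias rely on approximate privacy.

Without privacy, Ben-Haim and Eldar (2010) found that the sparse Cramér–Rao bound depends on whether the support has maximal size. Theorem 2.3 is its private counterpart, proved with a Fisher information bound of the kind in Barnes et al. (2020). Jung et al. (2011) construct unbiased estimators of a sparse Gaussian mean that are tailored to one fixed parameter. We borrow their idea of damping the off-support coordinates by a product over the support. Our estimator must in addition find the support, work without Gaussian structure, and be private. Derumigny and Schmidt-Hieber (2023) give bias–variance lower bounds for sparse Gaussian means.

Our randomizer is a one-bit form of the half-space mechanism of Duchi et al. (2018). We use the U-statistics of Hoeffding (1948) and the familiar device of estimating a reciprocal through a geometric series.

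### 2.3 Lower Bounds

Both bounds allow interaction. They take $\Sigma=I$ and $0<a<1$.

**Theorem 2.3 (Pointwise lower bound).** *Let $\hat\beta$ be $\varepsilon$-ULDP.*

*(i) If $\hat\beta$ is unbiased on $\mathcal H^=_{s,a}$, then every $\beta\in\Omega^=_{s,a}$ is the coefficient vector of some $P$ in that class with*
$$\mathbb E_P\|\hat\beta-\beta\|_2^2\ge \frac{s^2}{3nm\varepsilon^2}.$$

*(ii) If $\hat\beta$ is unbiased on $\mathcal H_{s,a}$, then every $\beta\in\Omega_{s,a}$ with $\|\beta\|_0<s$ is the coefficient vector of some $P$ in that class with*
$$\mathbb E_P\|\hat\beta-\beta\|_2^2\ge \frac{d^2}{3nm\varepsilon^2}.$$

The signal condition does not help in (ii). Along suitable lines the mean of an estimator is a polynomial, so unbiasedness extends through the excluded gap $(0,a)$.

The next result transfers this large variance to exactly $s$-sparse vectors whose last coefficient is hard to detect.

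**Theorem 2.4 (Weak signals).** *Let $s\le d/2$. Every $\varepsilon$-ULDP estimator that is unbiased on $\mathcal H^=_{s,a}$ satisfies*
$$\sup_{P\in\mathcal H^=_{s,a}}\mathbb E_P\|\hat\beta-\beta\|_2^2\ \ge\ \frac{d^2}{96\,nm\varepsilon^2}\exp\Big(-\frac{24\,n\varepsilon^2(e^{ma^2}-1)}{d}\Big).$$

In particular, with $nm$ single-sample users and $d\ge nm\varepsilon^2$, the unbiased risk is $\gtrsim d^2/(nm\varepsilon^2)$ at every signal strength.

## 3. An Unbiased Algorithm

Each user privatizes a vector $V$ of bounded norm. From some of the reports, the curator chooses polynomials whose values at $\mathbb EV$ are exactly the coefficients. The remaining reports estimate these values without bias. A poor choice of polynomial raises the variance but cannot change the mean.

### 3.1 Local Reports

Let $m\ge3$. Each user forms three disjoint blocks of $h=\lfloor m/3\rfloor$ samples. The first block plays the role of the good selector of Ma et al.

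**Definition 3.1 (Good pilot).** Let $v\le B^2$ and $a_0\ge\tau_0:=\sqrt{v/h}+2B/h$. A *$(B,v,a_0)$-good pilot* maps block 1 to a set $\hat S\subseteq[d]$ with $|\hat S|\le s$ and a function $Z$ from samples to $[-B,B]^d$. For every $P$ in the model:

1. almost surely, $Z$ applied to a fresh sample has mean $\beta$;
2. with probability at least $1/2$, we have $\hat S\supseteq\{j:|\beta_j|\ge a_0\}$ and $\max_j\operatorname{Var}_PZ_j\le v$.

**Proposition 3.2 (Existence of good pilots).** *A good pilot with $\tau_0^2\lesssim1/m$ and $a_0\asymp\sqrt{\log(2d)/m}$ exists (i) for $\mathcal H_{s,0}$ when $m\ge Cs^2\log(2d)$, and (ii) for the distributions on $[-1,1]^d$ with $s$-sparse mean $\beta$.*

The following statistic replaces clipping. For $z\in[-1,1]^h$, let $z_{-i}$ omit the $i$-th entry, and set
$$H(z)=\Big(1+\sum_iz_i^2+\big(\sum_iz_i\big)^2\Big)^{-1/2},\qquad G(z)=\frac19\sum_{i=1}^hz_i\,H(z_{-i}).$$
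A *window* is a triple $w=(j,c,\tau)$ with $j\in[d]$, $|c|\le B$ and $2B/h\le\tau\le6B$. Let $z$ consist of the values of $(Z_j-c)/(h\tau)$ on block 3, and put $G_w=G(z)$ and $H_w=H(z_{-1})$.

**Lemma 3.3.** *Always $|G_w|\le1/2$ and $0<H_w\le1$. Conditionally on blocks 1 and 2,*
$$\mathbb EG_w=\frac{\beta_j-c}{9\tau}\,\mathbb EH_w,\qquad \mathbb EH_w\ge\Big(1+\frac{2\operatorname{Var}Z_j}{h\tau^2}+\frac{(\beta_j-c)^2}{\tau^2}\Big)^{-1/2}.$$

Thus $9\tau G_w$ has the range of a clipped residual, but its mean is exactly proportional to $\beta_j-c$.

For each $j\in\hat S$, the user chooses the window $(j,c,\tau_0)$, where $c$ is the block-2 average of $Z_j$ rounded toward zero to a multiple of $\tau_0$. There are $\mathcal O(dm)$ possible windows. Her vector $V$ has the following entries.

| Entry | Its expectation |
|---|---|
| $G_w$ if she chose $w$, otherwise $0$ | $g_w$ |
| $H_w$ if she chose $w$, otherwise $0$ | $\kappa_w$ |
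| the *vote* $G_{(j,0,\tau_0)}$ if $j\in\hat S$, otherwise $0$ | $u_j$ |
| $Z_j/(B\sqrt d)$ at one sample of block 3, for every $j$ | $r_j$ |

Write $\nu=\mathbb EV$. By Lemma 3.3, for every $P$ in the model and every $w=(j,c,\tau)$,
$$9\tau g_w=(\beta_j-c)\kappa_w,\qquad B\sqrt d\,r_j=\beta_j,\qquad \beta_j=0\ \Rightarrow\ u_j=0.\tag{1}$$

If $|\hat S|\le k$, then $V'=V/(2\sqrt k)$ has norm at most one. Each user has her own public vector $A\sim N(0,I)$ and a private $A_0\sim N(0,1)$. She computes
$$\operatorname{sign}\Big(\langle V',A\rangle+\sqrt{1-\|V'\|_2^2}\,A_0\Big),$$
flips it with probability $1/(1+e^\varepsilon)$, and sends the resulting bit $U$. This is randomized response, so it is $\varepsilon$-ULDP. The curator forms the *report*
$$Y=UA/\theta,\qquad\theta=\tanh(\varepsilon/2)/\sqrt{2\pi k}.$$
For a group of $N$ users, put $\Lambda=N\theta^2\asymp N\varepsilon^2/k$ and let $\bar Y$ be the average report. For each coordinate $l$,
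$$\mathbb EY=\nu,\qquad\mathbb EYY^\top=I/\theta^2,\qquad\Pr(|\bar Y_l-\nu_l|\ge t)\le2e^{-\Lambda t^2/8}.\tag{2}$$

### 3.2 Coefficient Estimation

Write a real polynomial as $f(x)=\sum_pF_p(x,\dots,x)$, with $F_p$ symmetric and $p$-linear. Its U-statistic $\hat f$ replaces each term by the average of $F_p(Y_{i_1},\dots,Y_{i_p})$ over distinct users $i_1,\dots,i_p$ of a group.

**Lemma 3.4.** *If $\deg f\le N/2$, then $\mathbb E\hat f=f(\nu)$ and $\mathbb E\hat f^{\,2}\le\mathbb E|f(\nu+\zeta)|^2$. Here $\zeta$ has independent, circularly symmetric complex Gaussian entries with $\mathbb E|\zeta_l|^2=\varsigma:=2/\Lambda$.*

Fix $\gamma=10^{-5}$ and $L=\lfloor\gamma\Lambda/8\rfloor$. For $w=(j,c,\tau)$, define a polynomial in the coordinates $(g_w,\kappa_w,r_j)$:
$$f_w=c+9\tau g_w\sum_{l=0}^{L-1}(1-\kappa_w)^l+(B\sqrt d\,r_j-c)(1-\kappa_w)^L .$$
By (1), $f_w(\nu)=\beta_j$ for every window. The last term makes the identity exact. It uses the very noisy coordinate $r_j$, but its multiplier is exponentially small when $\kappa_w\ge\gamma$.

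**Proposition 3.5.** *Let $\Lambda\ge C\log(dm)$. Every $\hat f_w$ is unbiased for $\beta_j$. Its variance is at most $C\tau^2/\Lambda$ if $\kappa_w\ge\gamma$, and at most $CB^2d\Lambda^4e^{\gamma^2\Lambda/32}$ in any case.*

The *screened estimate* of $\beta_j$ uses two groups. The first group *accepts* a window if its average report for $\kappa_w$ is at least $2\gamma$. We take an accepted window for $j$ with the smallest $\tau$, or any window for $j$ if none is accepted. We then compute $\hat f_w$ from the second group.

### 3.3 Correcting the Selection

For a candidate support $T$ of size $s$, let $\xi$ be the U-statistic of
$$\prod_{j\in T}\big(1-(1-u_j^2)^L\big).$$

**Proposition 3.6.** *Let $k=s$. If $\beta_j=0$ for some $j\in T$, then $\mathbb E\xi=0$. In all cases,*
$$\mathbb E(1-\xi)^2\le2\min\Big\{1,\ \sum_{j\in T}(1-u_j^2)^L\Big\}.$$

If $T$ misses a true variable, it must contain a false one, and then $1-\xi$ has mean exactly one. If $T$ consists of strong true variables, then $1-\xi$ is nearly zero. We use it as the weight of an unbiased estimate of the unselected coordinates.

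> **Algorithm 1.**
> 1. Form five disjoint groups of $N=\lfloor n/5\rfloor$ users, and draw a public uniform $J\in[d]$.
> 2. All users report at once. Groups 1–3 use $k=s$. Groups 4–5 replace $\hat S$ by $\{J\}$ and use $k=1$.
> 3. Using group 1, let $T$ contain each $j$ that has an accepted window and an average reported vote of modulus at least $2\gamma$.
> 4. For $j\in T$, let $\hat\beta_j$ be the screened estimate from groups 1 and 2.
> 5. If $|T|=s$, compute $\xi$ from group 3. Otherwise set $\xi=0$.
> 6. Let $\check\beta$ be the screened estimate of $\beta_J$ from groups 4 and 5. For $j\notin T$, set $\hat\beta_j=(1-\xi)\,d\,\mathbf 1\{J=j\}\,\check\beta$.

**Theorem 3.7.** *Let $m\ge Cs^2\log(2d)$ and $n\varepsilon^2\ge Cs\log(dm)$. Use the pilot of Proposition 3.2(i), with $a_0\asymp\sqrt{\log(2d)/m}$. Algorithm 1 is non-interactive, $\varepsilon$-ULDP and unbiased on all of $\mathcal H_{s,0}$. Moreover,*
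$$\mathbb E\|\hat\beta-\beta\|_2^2\ \lesssim\ \begin{cases}\dfrac{s^2}{nm\varepsilon^2}&\text{on }\mathcal H^=_{s,a_0},\\[3mm]\dfrac{d^2}{nm\varepsilon^2}+d\displaystyle\sum_{j:\,|\beta_j|<a_0}\beta_j^2&\text{on }\mathcal H_{s,0}.\end{cases}$$

The last sum vanishes on $\Omega_{s,a_0}$, so the same estimator matches both parts of Theorem 2.3. Replacing step 6 by $\hat\beta_j=0$ gives up unbiasedness and has risk $\lesssim s^2/(nm\varepsilon^2)$ on all of $\mathcal H_{s,a_0}$. The factor $(d/s)^2$ is therefore entirely the price of unbiasedness.

**Corollary 3.8 (Dichotomy).** *Assume in addition that $\Sigma=I$ and $n\varepsilon^2\le\sqrt d$. The minimax risk of unbiased $\varepsilon$-ULDP estimators on $\mathcal H^=_{s,a}$ is of order*
$$\frac{s^2}{nm\varepsilon^2}\quad\text{if }C\sqrt{\frac{\log d}m}\le a<1,\qquad\qquad\frac{d^2}{nm\varepsilon^2}\quad\text{if }0<a\le\sqrt{\frac{\log d}{2m}} .$$

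### 3.4 Extension to Other Estimation Problems

The model enters Algorithm 1 only through the pilot.

**Theorem 3.9.** *Consider any model with an $s$-sparse parameter $\beta$ and a $(B,v,a_0)$-good pilot. If $n\varepsilon^2\ge Cs\log(dm)$, then Algorithm 1 is unbiased and*
$$\mathbb E\|\hat\beta-\beta\|_2^2\lesssim\frac{d^2\tau_0^2}{n\varepsilon^2}+d\sum_{j:\,|\beta_j|<a_0}\beta_j^2 .$$
*If $s$ entries of $\beta$ have modulus at least $a_0$, the risk is $\lesssim s^2\tau_0^2/(n\varepsilon^2)$.*

By Proposition 3.2(ii), the rates of Theorem 3.7 hold for sparse means on $[-1,1]^d$. The coordinates may be arbitrarily dependent, and the condition $m\gtrsim s^2\log d$ is not needed.

In one dimension, users can also choose the widths of their windows. This gives a uniformly minimum variance unbiased estimator, up to a constant factor.

**Theorem 3.10.** *Consider all distributions $P$ on $[-1,1]$, with mean $\mu_P$ and variance $v_P$.*

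*(i) If $m\ge3$ and $n\varepsilon^2\ge C\log m$, there is a non-interactive, one-bit, $\varepsilon$-ULDP unbiased estimator of $\mu_P$ such that, for every $P$,*
$$\operatorname{Var}_P\hat\mu\lesssim\frac{v_P+1/m}{nm\varepsilon^2}.$$

*(ii) For all $n$ and $m$, every unbiased $\varepsilon$-ULDP estimator satisfies, for every $P$,*
$$\operatorname{Var}_P\hat\mu\ge\max\Big\{\frac{v_P}{nm\varepsilon^2},\ \frac1{3nm^2\varepsilon^2},\ \frac1{(1+3\varepsilon^2)^n-1}\Big\}.$$

The third term shows that $n\varepsilon^2\gtrsim\log m$ is necessary in (i) for large $m$. At $n=1$, it shows that a single unbiased report has variance at least $1/(3\varepsilon^2)$.

## 4. Discussion

The two gains from multiple samples behave differently. The gain in effective sample size needs no bias. The gain in dimension survives exact unbiasedness only when the data can certify that no further variable is present.

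We have not located the transition in Corollary 3.8 beyond its order. We also do not know whether unbiased regression at the sparse rate needs $m\gtrsim s^2$. The results concern rates: the constants are large, we report no experiments, and direct computation of $\xi$ and of the regression pilot takes time exponential in $s$.

## Appendix A. Lower Bounds

We use $(e^\varepsilon-1)^2\le3\varepsilon^2$ throughout. The transcript includes all public and curator randomness.

**Proof of Proposition 2.2.** (i) Fix $\beta\in\Omega^=_{s,a}$. With probability $p$ let $x$ be uniform on $\{\pm1\}^d$, and otherwise let $x=0$. Put $y=x^\top\beta$, so that $\Sigma=pI$. The mean of an estimator is a polynomial in $p$. If it equals $\beta$ on $[1/2,1]$, it also equals $\beta$ at $p=0$, where the data do not depend on $\beta$. The same argument for $-\beta$ gives a contradiction.

(ii) The output laws for any two full datasets are within a factor $e^{n\varepsilon}$. Hence, if $\hat\beta_1$ is integrable, $\mathbb E[\hat\beta_1\mid\text{data}]$ is bounded. Its mean is then a bounded real-analytic function of $\beta_1\in\mathbb R$. Such a function cannot equal $\beta_1$ on $[a,1]$. ∎

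**Proof of Theorem 2.3.** Call the given vector $\beta^0$. For $\|t\|_1\le1$, let $(x,\omega)$ have density $1+\omega x^\top t$ with respect to the uniform law on $\{\pm1\}^{d+1}$. Let $P_t$ be the law of $(x,\ x^\top\beta^0+\omega)$. This is a regression model with $\Sigma=I$, coefficients $\beta^0+t$ and noise $\omega-x^\top t\in[-2,2]$.

Call $j$ *free* if $P_{te_j}$ lies in the class for infinitely many $t\in(-1,1)$. In (i) the $s$ support coordinates are free, and in (ii) all $d$ coordinates are. The sample space is finite, so $\mathbb E_{te_j}\hat\beta_j$ is a polynomial in $t$. For free $j$ it therefore equals $\beta_j^0+t$ identically.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P_0^m)$, and let $\ell_t=dP_t^m/dP_0^m$. Let $R_i(\cdot\mid D)$ be the density of the $i$-th message $U_i$, given the past and the dataset $D$. Define the random function
$$\pi_i(D)=\frac{R_i(U_i\mid D)}{\langle 1,R_i(U_i\mid\cdot)\rangle}-1 .$$
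Privacy gives $e^{-\varepsilon}\le1+\pi_i\le e^\varepsilon$, so $\langle\pi_i,\pi_i\rangle\le3\varepsilon^2$. For each fixed $D$, the $\pi_i(D)$ are martingale differences under $P_0$. The likelihood ratio of the transcript is
$$\mathcal L_t=\prod_{i=1}^n\big(1+\langle\ell_t-1,\pi_i\rangle\big).$$
Its gradient at $t=0$ is the vector $\Psi$ with $\Psi_j=\sum_i\langle\phi_j,\pi_i\rangle$, where $\phi_j(D)$ is the sum of $\omega x_j$ over the $m$ samples in $D$. Differentiating the mean at $t=0$ gives
$$\mathbb E_0\big[(\hat\beta_j-\beta^0_j)\Psi_j\big]=1\quad\text{for every free }j.\tag{3}$$

The $\phi_j$ are orthogonal with squared norm $m$. By Bessel's inequality, each martingale increment of $\Psi$ has squared norm at most $b^2:=3m\varepsilon^2$. Hence $\mathbb E_0\|\Psi\|_2^2\le nb^2$. Summing (3) over the free coordinates and applying Cauchy–Schwarz proves both claims with $P=P_0$. ∎

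**Proof of Theorem 2.4.** Use the same construction, with $\beta^0$ having $s-1$ entries equal to one and the rest zero. Every zero coordinate is free, so (3) holds for it. Choose disjoint sets $J_1,J_2$ of $p=\lceil d/4\rceil$ zero coordinates each. Put
$$\bar{\mathcal L}=\frac1p\sum_{j\in J_1}\mathcal L_{ae_j},\qquad\delta_{ij}=\langle\ell_{ae_j}-1,\pi_i\rangle,\qquad\Gamma=\frac{3n\varepsilon^2(e^{ma^2}-1)}p .$$

The functions $\ell_{ae_j}-1$ are orthogonal with squared norm $(1+a^2)^m-1$. Bessel's inequality gives $p^{-1}\sum_{j\in J_1}\delta_{ij}^2\le\Gamma/n$. Also $1+\delta_{ij}\ge e^{-1}$, and $\log(1+\delta)\ge\delta-\delta^2$ on this range. By Jensen's inequality,
$$\bar{\mathcal L}\ge e^{M-\Gamma},\qquad M=\sum_{i=1}^n\frac1p\sum_{j\in J_1}\delta_{ij}.$$
The martingale $M$ has increments bounded by $\sqrt{\Gamma/n}$. Hoeffding's lemma gives $\mathbb E_0e^{-2M}\le e^{2\Gamma}$, so $\mathbb E_0\bar{\mathcal L}^{-2}\le e^{4\Gamma}$.

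Let $\Psi^{(i)}$ be the partial sums of $\Psi$. Expanding the fourth power and dropping the term linear in the increment gives
$$\mathbb E_0\|\Psi^{(i)}\|_2^4\le\mathbb E_0\|\Psi^{(i-1)}\|_2^4+8b^2\,\mathbb E_0\|\Psi^{(i-1)}\|_2^2+3b^4 .$$
Thus $\mathbb E_0\|\Psi\|_2^4\le4n^2b^4$. Summing (3) over $J_2$ and applying Cauchy–Schwarz twice,
$$p^2\le\mathbb E_0\Big[\bar{\mathcal L}\sum_{j\in J_2}\hat\beta_j^2\Big]\ \mathbb E_0\Big[\frac{\|\Psi\|_2^2}{\bar{\mathcal L}}\Big]\le\mathbb E_0\Big[\bar{\mathcal L}\sum_{j\in J_2}\hat\beta_j^2\Big]\cdot6nm\varepsilon^2e^{2\Gamma}.$$
For $j\in J_1$, the law $P_{ae_j}$ lies in $\mathcal H^=_{s,a}$ and has zero coefficients on $J_2$. The remaining expectation is therefore at most the worst-case risk. Finally, use $p\ge d/4$. ∎

## Appendix B. Local Reports

**Proof of Proposition 3.2.** (i) Let $(X,\mathbf y)$ be block 1, and let $b$ minimize $\|\Sigma^{-1}X^\top(\mathbf y-Xb)/h\|_\infty$ over $\Omega_{s,0}$. Take
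$$\hat S=\operatorname{supp}b,\qquad Z(x,y)=b+\Sigma^{-1}x\,(y-x^\top b).$$
For every $b$ we have $\mathbb EZ=\beta$ and $\|Z\|_\infty\le B:=4K^2s$. On inputs outside the model, truncate $Z$ to this range.

Let $\eta=K^2\sqrt{2\log(8d^2)/h}$. The condition on $m$ gives $s\eta\le1/4$. By Hoeffding's inequality, with probability at least $1/2$, all entries of
$$\Sigma^{-1}X^\top X/h-I\qquad\text{and}\qquad\Sigma^{-1}X^\top(\mathbf y-X\beta)/h$$
have modulus at most $\eta$. On this event the minimum value is at most $\eta$, so the $2s$-sparse vector $\Delta=b-\beta$ satisfies
$$\|\Delta\|_\infty\le2\eta+\eta\|\Delta\|_1\le2\eta+\|\Delta\|_\infty/2 .$$
Hence $\|\Delta\|_\infty\le4\eta$ and $\|\Delta\|_1\le2$. It follows that $\hat S$ contains every $j$ with $|\beta_j|\ge a_0:=5\eta$, and that $|Z_j-b_j|\le3K^2$. Take $v=9K^4$. Since $s\le\sqrt h/8$, we get $\tau_0\le4K^2/\sqrt h\le a_0$.

(ii) Take $Z(x)=x$ and $B=v=1$. Let $\hat S$ index the $s$ block averages of largest modulus. With probability at least $1/2$, all averages are within $\eta=\sqrt{2\log(4d)/h}$ of their means. Then every $j$ with $|\beta_j|\ge a_0:=3\eta$ outranks all zero coordinates, so it lies in $\hat S$. Also $\tau_0\le3/\sqrt h\le a_0$. ∎

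**Proof of Lemma 3.3.** Let $D=1/H(z)$, which is the Euclidean norm of $(1,z,\sum_iz_i)$, and let $D_i=1/H(z_{-i})\ge1$. The triangle inequality gives $|D-D_i|\le\sqrt2|z_i|$, and hence $D\le(1+\sqrt2)D_i$. Therefore
$$9|G(z)|\le\frac{|\sum_iz_i|}D+\sum_i|z_i|\frac{|D-D_i|}{DD_i}\le1+(2+\sqrt2)\frac{\sum_iz_i^2}{D^2}<\frac92 .$$

Since $z_i$ is independent of $z_{-i}$, we have $9\,\mathbb EG_w=h\,\mathbb Ez_1\,\mathbb EH_w$. Here $h\,\mathbb Ez_1=(\beta_j-c)/\tau$, which proves the identity. Finally,
$$\mathbb ED_1^2\le1+2h\operatorname{Var}z_1+(h\,\mathbb Ez_1)^2,$$
and Jensen's inequality gives $\mathbb EH_w\ge(\mathbb ED_1^2)^{-1/2}$. ∎

**Proof of (2).** The argument of the sign is a standard normal variable whose covariance with $A$ is $V'$. Thus $\mathbb E[UA\mid V]=\tanh(\varepsilon/2)\sqrt{2/\pi}\,V'=\theta V$. The second identity follows from $U^2=1$.

For $X=\theta Y_l$ we have $|X|=|A_l|$. Symmetrization gives $\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\cosh(2tX)=e^{2t^2}$, and Chernoff's bound gives the tail estimate. ∎

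**Lemma B.1.** *Suppose that, with probability at least $1/2$, both $j\in\hat S$ and $\operatorname{Var}Z_j\le v$. Then some window $w$ for $j$ has $\kappa_w\ge3\gamma$. If also $|\beta_j|\ge\tau_0$, then $|u_j|\ge1/36$.*

*Proof.* On the stated event, Chebyshev's inequality puts the block-2 average within $2\tau_0$ of $\beta_j$ with probability at least $3/4$. Then $|c-\beta_j|\le3\tau_0$, which leaves at most seven centers. For each of them, Lemma 3.3 bounds the conditional mean of $H_w$ below by $12^{-1/2}$. So one of them has $\kappa_w\ge\frac12\cdot\frac34\cdot\frac17\cdot12^{-1/2}>3\gamma$.

For $t=|\beta_j|/\tau_0\ge1$, Lemma 3.3 gives $|u_j|\ge\frac t9\cdot\frac12(3+t^2)^{-1/2}\ge\frac1{36}$. ∎

## Appendix C. Coefficient Estimation and Selection

The choice of $L$ gives $L\varsigma\le\gamma/4$, $L^2\varsigma\le\gamma^2\Lambda/32$ and $2kL\le N/2$. The last inequality verifies the degree condition of Lemma 3.4 wherever we use it.

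**Proof of Lemma 3.4.** Independence gives $\mathbb E\hat f=f(\nu)$. Expand
$$f(\nu+x)=\sum_pF'_p(x,\dots,x)=\sum_\alpha c_\alpha x^\alpha,$$
with $F'_p$ symmetric. By multilinearity, $\hat f$ is the sum over $p$ of the average of $F'_p(Y_{i_1}-\nu,\dots,Y_{i_p}-\nu)$ over all sets of $p$ users. Terms belonging to different sets are orthogonal.

Since $\operatorname{Cov}Y\preceq I/\theta^2$, each term has second moment at most
$$\theta^{-2p}\|F_p'\|_{\mathrm F}^2=\theta^{-2p}\sum_{|\alpha|=p}c_\alpha^2\,\alpha!/p!\,,$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For $p\le N/2$ we have $\binom Np\ge(N/2)^p/p!$. Hence $\mathbb E\hat f^{\,2}\le\sum_\alpha c_\alpha^2\,\alpha!\,\varsigma^{|\alpha|}$.

The monomials $\zeta^\alpha$ are orthogonal with $\mathbb E|\zeta^\alpha|^2=\alpha!\,\varsigma^{|\alpha|}$, so this sum equals $\mathbb E|f(\nu+\zeta)|^2$. The same orthogonality gives $\mathbb Ef(\nu+\zeta)=f(\nu)$, which we use below. ∎

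**Proof of Proposition 3.5.** Unbiasedness follows from $f_w(\nu)=\beta_j$. For the variance, apply Lemma 3.4 to $f_w-\beta_j$. Let $\zeta_1,\zeta_2,\zeta_3$ perturb $g_w,\kappa_w,r_j$, and write $\|\cdot\|$ for the $L^2$ norm in $\zeta$.

Put $q=1-\kappa_w\in[0,1]$, $Q=q-\zeta_2$ and $\lambda=q^2+L\varsigma$. For $l\le L$,
$$\|Q^l\|^2=\sum_i\binom li^2i!\,\varsigma^iq^{2(l-i)}\le(q^2+l\varsigma)^l\le\lambda^l,\qquad\|Q^l-q^l\|^2=\|Q^l\|^2-q^{2l}\le l^2\varsigma\lambda^{l-1}.$$
Now
$$f_w(\nu+\zeta)-\beta_j=9\tau\sum_{l<L}\big[\zeta_1Q^l+g_w(Q^l-q^l)\big]+B\sqrt d\,\zeta_3Q^L+(\beta_j-c)(Q^L-q^L).$$
Using $|g_w|\le1$, $|\beta_j-c|\le2B$ and $\varsigma\le1$, we obtain
$$\sqrt{\operatorname{Var}\hat f_w}\le9\tau\sqrt\varsigma\sum_{l<L}\big(\lambda^{l/2}+l\lambda^{(l-1)/2}\big)+3B\sqrt d\,\lambda^{L/2}.$$

If $\kappa_w\ge\gamma$, then $\lambda\le1-3\gamma/4$ and the sum is bounded by a constant. The last term is at most $\tau/\sqrt\Lambda$, because $\tau\ge B/m$ and $\Lambda\ge C\log(dm)$.

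In general, $\lambda^l\le e^{L^2\varsigma}\le e^{\gamma^2\Lambda/32}$ for $l\le L$, and $\tau\le6B$. This gives the second bound. ∎

Let $\mathcal E$ be the event that the average report of the screening group satisfies $\|\bar Y-\nu\|_\infty<\gamma$. By (2), $\Pr(\mathcal E^c)\le Cdm\,e^{-\gamma^2\Lambda/8}$. For $\Lambda\ge C\log(dm)$ it follows that
$$\Pr(\mathcal E^c)\cdot B^2d^2\Lambda^4e^{\gamma^2\Lambda/32}\le\frac{B^2}{m^2\Lambda}.\tag{4}$$

**Lemma C.1.** *Let $\Lambda\ge C\log(dm)$. The screened estimate of $\beta_j$ is unbiased. If some window $w=(j,c,\tau)$ has $\kappa_w\ge3\gamma$, its variance is $\lesssim\tau^2/\Lambda$.*

*Proof.* The estimate is unbiased conditionally on the screening group. On $\mathcal E$, the window $w$ is accepted and every accepted window has $\kappa\ge\gamma$. The chosen window has width at most $\tau$, so the first bound of Proposition 3.5 applies. On $\mathcal E^c$, combine the second bound with (4) and $\tau\ge B/m$. ∎

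**Proof of Proposition 3.6.** Put $\psi(u)=(1-u^2)^L$. Then $\mathbb E\xi=\prod_{j\in T}(1-\psi(u_j))\ge0$. By (1), this vanishes if $\beta_j=0$ for some $j\in T$.

For real $|u|\le1/2$ and complex $\zeta$,
$$|1-(u+\zeta)^2|\le1-u^2+2|u||\zeta|+|\zeta|^2\le\exp\big(-\tfrac34u^2+5|\zeta|^2\big).$$
Since $|\zeta_j|^2$ is exponential with mean $\varsigma$,
$$\mathbb E|\psi(u_j+\zeta_j)|^2\le\frac{e^{-3Lu_j^2/2}}{1-10L\varsigma}\le2\psi(u_j).$$
Consequently,
$$\mathbb E|1-\psi(u_j+\zeta_j)|^2=1-2\psi(u_j)+\mathbb E|\psi(u_j+\zeta_j)|^2\le1 .$$
The $\zeta_j$ are independent, so Lemma 3.4 gives $\mathbb E\xi^2\le1$. Therefore
$$\mathbb E(1-\xi)^2\le2(1-\mathbb E\xi)\le2\min\Big\{1,\sum_{j\in T}\psi(u_j)\Big\}.\qquad∎$$

**Proof of Theorem 3.9.** Condition on group 1. This fixes $T$ and the chosen windows. Then $\xi$ is independent of $(J,\check\beta)$. By Lemmas B.1 and C.1 with $k=1$, given $J=j$, the estimate $\check\beta$ has mean $\beta_j$ and variance $\lesssim\tau_0^2/(n\varepsilon^2)$.

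*Unbiasedness.* For $j\in T$, use Proposition 3.5. For $j\notin T$, the conditional mean of $\hat\beta_j$ is $(1-\mathbb E\xi)\beta_j$. This equals $\beta_j$ if $\beta_j=0$ or $|T|\ne s$. Otherwise $T$ has $s$ elements and omits a support coordinate. It then contains a zero coordinate, so $\mathbb E\xi=0$.

*Risk.* For $j\notin T$, conditional unbiasedness gives
$$\mathbb E(\hat\beta_j-\beta_j)^2\le\mathbb E\hat\beta_j^2\le\mathbb E(1-\xi)^2\cdot d\Big(\beta_j^2+\frac{C\tau_0^2}{n\varepsilon^2}\Big).\tag{5}$$
From here on, $\Lambda\asymp n\varepsilon^2/s$, $L$ and $\mathcal E$ refer to groups 1–3. By Propositions 3.5 and 3.6, the conditional risk is always $\lesssim B^2d^2\Lambda^4e^{\gamma^2\Lambda/32}$. By (4), the event $\mathcal E^c$ contributes $\lesssim\tau_0^2/\Lambda$ to the risk.

On $\mathcal E$, Lemma B.1 and (1) give
$$\{j:|\beta_j|\ge a_0\}\subseteq T\subseteq\operatorname{supp}\beta ,$$
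and the window chosen for each $j\in T$ has $\kappa_w\ge\gamma$. The coordinates in $T$ therefore contribute $\lesssim s\tau_0^2/\Lambda\asymp s^2\tau_0^2/(n\varepsilon^2)$. Summing (5) with $\mathbb E(1-\xi)^2\le2$ proves the general bound.

Suppose now that $s$ entries have modulus at least $a_0$. On $\mathcal E$ we then have $T=\operatorname{supp}\beta$, and
$$\mathbb E(1-\xi)^2\le2s(1-36^{-2})^L\le d^{-2}.$$
The sum of (5) over $j\notin T$ is then $\lesssim\tau_0^2/(n\varepsilon^2)$. ∎

**Proof of Theorem 3.7 and Corollary 3.8.** The theorem follows from Theorem 3.9 and Proposition 3.2(i). The biased variant mentioned after it needs no new argument, since $T=\operatorname{supp}\beta$ on $\mathcal E$ for every $\beta\in\Omega_{s,a_0}$.

The first case of the corollary follows from Theorems 3.7 and 2.3(i). In the second case, $s\le d/2$ and $n\varepsilon^2e^{ma^2}\le d$, so Theorem 2.4 gives the lower bound. For the upper bound, the extra term in Theorem 3.7 is at most
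$$dsa_0^2\lesssim\frac{d\,n\varepsilon^2}m\le\frac{d^2}{nm\varepsilon^2}.\qquad∎$$

## Appendix D. Mean Estimation

**Proof of Theorem 3.10(i).** Take $d=k=B=1$, $\hat S=\{1\}$ and $Z(x)=x$, and omit the votes. From block 2, the user computes the average $\bar x$ and
$$W=\tfrac12\sum_{i\le h/2}(x_{2i}-x_{2i-1})^2.$$
Let $\hat\rho\in\{1,2,4,\dots\}$ be minimal with $\hat\rho^2\ge1+W$. She chooses the width $\tau=2\hat\rho/h\in[2/h,6]$. Her center $c$ is $\bar x$ rounded toward zero to a multiple of $\tau$. There are $\mathcal O(m)$ possible windows. The choice does not depend on block 3, so (1), Proposition 3.5 and Lemma C.1 still apply. Let $\hat\mu$ be the screened estimate.

Put $\rho^2=1+hv_P$. The variable $W$ is a sum of $\lfloor h/2\rfloor$ independent terms in $[0,2]$, each with mean $v_P$. Hence $\rho^2/2\le1+\mathbb EW\le\rho^2$ and $\operatorname{Var}W\le\rho^2$. We bound three probabilities.

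- Since $\hat\rho^2<4(1+W)$, Markov's inequality gives $\Pr(\hat\rho>8\rho)\le1/16$.
- The event $\hat\rho<\rho/8$ requires $\rho>8$ and $|W-\mathbb EW|\ge\rho^2/4$. By Chebyshev's inequality, its probability is at most $1/4$.
- Chebyshev's inequality also gives $\Pr(|\bar x-\mu_P|>8\rho/h)\le1/64$.

So with probability at least $1/2$, the chosen window satisfies $\rho/(4h)\le\tau\le16\rho/h$ and $|c-\mu_P|\le33\tau$. There are at most $7\cdot67$ such windows, and Lemma 3.3 gives $\mathbb EH_w\ge1/34$ for each. One of them has $\kappa_w\ge(2\cdot469\cdot34)^{-1}>3\gamma$. Lemma C.1 now gives
$$\operatorname{Var}_P\hat\mu\lesssim\frac{\rho^2}{h^2n\varepsilon^2}\lesssim\frac{v_P+1/m}{nm\varepsilon^2}.\qquad∎$$

**Proof of Theorem 3.10(ii).** Let $P'$ be another distribution, and let $\Delta$ be the total variation distance between $P^m$ and $P'^m$. Given the past, the probability of any set of messages varies over datasets by at most $e^\varepsilon-1$ times its infimum. So the conditional likelihood ratio of each message has mean one and lies within $(e^\varepsilon-1)\Delta$ of one.

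The $\chi^2$-divergence between the two transcript laws is therefore at most $(1+3\varepsilon^2\Delta^2)^n-1$. Unbiasedness and Cauchy–Schwarz give
$$(\mu_{P'}-\mu_P)^2\le\operatorname{Var}_P\hat\mu\cdot\big((1+3\varepsilon^2\Delta^2)^n-1\big).$$

First take $dP'=(1+t(x-\mu_P))\,dP$. The mean moves by $tv_P$, and $4\Delta^2\le(1+t^2v_P)^m-1$. Letting $t\to0$ gives the first term.

Next take $P'=(1-t)P+t\delta_{x_0}$, where $x_0\in\{\pm1\}$ and $|x_0-\mu_P|\ge1$. The mean moves by at least $t$, and $\Delta\le\min\{mt,1\}$. Letting $t\to0$ gives the second term, and $t=1$ gives the third. ∎
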